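# Exact Minimax Rates for Dense ReLU Networks in Temporal-Spatial Models with Short- and Long-Range Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression from $m$ spatial measurements at each of $n$ times, when the locations, a spatial random field and the measurement errors are all serially dependent. For hierarchical composition models under exponential $\beta$-mixing, Madrid Padilla et al. (2024) bounded the squared error of a dense ReLU network by $\phi_{nm}\log^{7.3}(nm)+\log(nm)/n$, where $\phi_{nm}$ is the rate for $nm$ independent observations. We determine the minimax rate up to constants, uniformly in $m$, when the design and the noise mix at any polynomial rates $s^{-a}$ and $s^{-b}$ with $b\ne1$. The rate is $\phi_{nm}$ plus two terms that involve neither smoothness nor dimension, and a minimum-distance dense network estimator attains it. Under exponential mixing it equals $\phi_{nm}+1/n$. Dependence among the errors recorded at one time is unrestricted.

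## 1. Introduction

Deep ReLU networks estimate compositions of smooth low-dimensional functions at rates free of the ambient dimension (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Environmental and economic data add two difficulties. Measurements taken at the same time share a random effect, and successive times are dependent.

These difficulties have mostly been treated separately. For independent units with repeated measurements, Cai and Yuan (2011) identified the optimal rate for univariate Sobolev functions. Yan, Yao and Zhou (2025) and Li (2026) obtained network analogues up to logarithms. For one observation per time, Ma and Safikhani (2022) and Alquier and Kengne (2024) cover geometrically decaying dependence. Deb and Mukherjee (2024) show that empirical processes over large classes can keep their i.i.d. order under long-range dependence. For i.i.d. data, Ou and Bölcskei (2024) and Nagler (2026) removed the logarithmic factors for Lipschitz and Hölder functions.

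The closest work is Madrid Padilla et al. (2024), cited below as [MP], which treats both difficulties together. It leaves open whether its logarithmic factors can be removed, and what the correct rate is under slower mixing. We answer both questions.

### 1.1 Temporal-Spatial Model

We observe $(x_{ij},y_{ij})\in[0,1]^d\times\mathbb R$ with
$$
y_{ij}=f^*(x_{ij})+u_{ij},\qquad u_{ij}=\gamma_i(x_{ij})+\epsilon_{ij},\qquad i\le n,\ j\le m .
$$
Here $\gamma_i$ is the spatial noise at time $i$ and $\epsilon_{ij}$ is a measurement error. The observations at one time form a *row*. If rows have unequal sizes $m_i\asymp m$, as in [MP], we keep the first $\min_i m_i$ observations of each.

### 1.2 Summary of Results

**The exact rate.** Let $\kappa$ be the largest value of $K/(2p)$ among the components of $f^*$, where $p$ is the smoothness and $K$ the number of arguments. Let $a$ and $b$ be the mixing exponents of the design and the noise. Define
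$$
R=\phi_{nm}+V_n+\frac{n^{-a/(1+a)}}{m},\qquad \phi_{nm}=(nm)^{-1/(1+\kappa)},\tag{1}
$$
where
$$
V_n=\begin{cases}n^{-1},&b>1,\\ n^{-1}\log^5n,&b=1,\\ n^{-2b/(1+b)}\log n,&b<1.\end{cases}
$$
Theorem 1 gives a dense network with squared error of order $R$. Theorem 3 gives a matching lower bound for $b\ne1$. Under exponential mixing this removes both logarithmic factors from the rate in Theorem 1 of [MP].

**No loss of effective sample size.** For $a=b=\alpha$, Supplementary Corollary 3 of [MP] and its proof give the order $(nm)^{-1/(1+\kappa+1/\alpha)}+n^{-(\alpha\wedge1)}$, up to logarithms. In (1), the nonparametric term is unaffected by dependence, however small $\alpha$ is. For example, $\alpha=1/2$, $\kappa=3$ and $m=n$ give $n^{-1/2}$ in place of $n^{-1/3}$.

Yang (2001) found a separation of this kind for single measurements whose errors are independent of the covariates. Here the design is itself dependent, there are $m$ measurements per time, and the joint law of the errors may vary arbitrarily with the design within the stated class. The main new tool is Lemma 8, a multiplier inequality that is uniform over design-dependent multipliers.

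**Scope.** Our estimator has the architecture of the wide network in [MP], but it is not the least squares estimator. Proposition 5 shows that the bound is false for general least squares minimizers. The estimator uses the model constants, including $a$ and $b$, and we make no claim about computing it efficiently.

### 1.3 Notation

Put $N=nm$ and $[n]=\{1,\dots,n\}$, and assume $n\ge3$. The norm $\|\cdot\|_{\mathcal L_2}$ refers to the design law $P$. For an $n\times m$ array $v$, let $\|v\|_q=(N^{-1}\sum|v_{ij}|^q)^{1/q}$. We identify a function $g$ with the array $(g(x_{ij}))$ when convenient. The truncation of $t$ to $[-c,c]$ is $[t]_c$.

For a sequence $(Z_i)$, the coefficient $\beta(s)$ is the supremum over $i$ of the total variation distance between the law of $((Z_k)_{k\le i},(Z_k)_{k\ge i+s})$ and the product of its two marginals. Constants $c,C>0$ may change between lines. They depend on the constants in the assumptions, but never on $n$, $m$, $P$ or $f^*$.

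### 1.4 Outline

Section 2 introduces the function classes. Section 3 presents the estimator and the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Fully Connected Networks and Hierarchical Models

Let $\mathcal F(L,r)$ be the class of fully connected ReLU networks with $L$ hidden layers of $r$ neurons and an affine output. No sparsity is imposed.

Call $g:\mathbb R^K\to\mathbb R$ *$p$-smooth with bound $B$* if its derivatives of order at most $\lceil p\rceil-1$, including $g$ itself, are bounded by $B$, and those of that order are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $B$.

**Definition 1** (Kohler and Langer, 2021). Fix $l\ge1$, $B\ge1$ and a finite nonempty set $\mathcal P\subset[1,\infty)\times\mathbb Z^+$. The functions of level 0 are the coordinates of $x$. A function of level $k$ has the form $g(f_1,\dots,f_K)$, where $(p,K)\in\mathcal P$, $g$ is $p$-smooth with bound $B$, and each $f_j$ has level $k-1$. Write $\mathcal H$ for the functions of level $l$, and set $\kappa=\max_{(p,K)\in\mathcal P}K/(2p)$.

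Thus $\phi_{nm}=\max_{(p,K)\in\mathcal P}(nm)^{-2p/(2p+K)}$. The members of $\mathcal H$ are uniformly bounded and uniformly Lipschitz.

## 3. Dense ReLU Networks for Temporal-Spatial Models

### 3.1 Main Result

Fix $a,b,\sigma>0$ and $C_\beta\ge1$.

**Assumption 1 (Design).** Each row $x_i=(x_{i1},\dots,x_{im})$ has law $P^{\otimes m}$, for an unknown probability measure $P$ on $[0,1]^d$. The sequence of rows satisfies $\beta(s)\le C_\beta s^{-a}$.

**Assumption 2 (Noise).** Let $\mathcal U$ be the set of laws of $n\times m$ arrays $u$ such that $\mathbb Eu_{ij}=0$, $\mathbb E\exp(u_{ij}^2/\sigma^2)\le2$, and the sequence of rows satisfies $\beta(s)\le C_\beta s^{-b}$. The conditional law of the noise given the design belongs to $\mathcal U$ almost surely.

Suppose that the design, the fields $(\gamma_i)$ and the errors are three independent processes, and that the last two are centered, pointwise sub-Gaussian and mixing at rate $s^{-b}$. Then Assumption 2 holds, because given the design, row $i$ of $u$ is a function of $(\gamma_i,\epsilon_{i1},\dots,\epsilon_{im})$. The same reasoning covers location-dependent errors $\epsilon_{ij}=e_{ij}(x_{ij})$ generated by such fields $e_{ij}$.

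**Remark 1.** The proofs in [MP] also condition on the whole design, although their Assumption 4c mentions one location at a time. The joint reading is needed. Let $m=1$, let the $x_i$ be i.i.d., and let $g\in\mathcal H$ take the values $\pm c$ with $P$-probability $1/2$ each. Put $\gamma_i\equiv Zg(x_i)$ for an independent random sign $Z$. The sequence $(\gamma_i)$ is i.i.d. and independent of each single $x_i$. Yet when $f^*=0$ and $Z=1$, the data are noiseless observations of $g$.

**The estimator.** After dividing the responses by $B$, we may assume $|f^*|\le1$. Put $h_k=2^{-k}$ and $z_k=h_k^2/R$. We use the levels $k=1,\dots,k_*$ for which $z_k\ge1$, with $k_*=0$ if there are none. At level $k$ we select a function $\widehat g_k$ from a finite class $\mathcal F_k$. In Theorem 1, $\mathcal F_k$ consists of all dense networks of a given size with weights on a grid, as specified in Lemma 7.

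For a set $J\subset[n]$ of discarded rows, let $N_J(A)=\sum_{i\notin J}\sum_j1_A(x_{ij})$. Given a finite family of sets $\mathcal A$ and $\mu\in(0,1]$, define
$$
T_J(v)=\max_{A\in\mathcal A:\ N_J(A)\ge N\mu/16}\ \frac{1}{N_J(A)}\Big|\sum_{i\notin J}\sum_jv_{ij}1_A(x_{ij})\Big|,\qquad W_J=\sup_{Q\in\mathcal U}\int T_J\,dQ.\tag{2}
$$
An empty maximum is zero. The map $T_J$ is a seminorm bounded by $\max|v_{ij}|$. The number $W_J$ depends on the data only through the finitely many indicators $1_A(x_{ij})$. Call $J$ *admissible* if $|J|\le n(1\wedge m\mu)/32$.

Let
$$
c_1=\frac{b\wedge1}{4(1+a)(2d+3)},\qquad \mathcal A_k=\big\{\{g-g'>4h_k\}:g,g'\in\mathcal F_k\big\},
$$
and let $\tau>0$ be the constant specified in Section S2.2. Ties below are broken in a fixed order.

1. *Fine levels, $h_k<n^{-c_1}$.* Use (2) with $\mathcal A=\mathcal A_k$ and $\mu=z_k^{-1-\tau}$. Let $\widehat J$ minimize $W_J$ over admissible $J$. Let $\widehat g_k$ minimize $T_{\widehat J}(y-g)$ over $g\in\mathcal F_k$.

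2. *Coarse levels, $h_k\ge n^{-c_1}$.* Partition $[0,1]^d$ into cubes of side $1/\lceil n^{2c_1}\rceil$. A cube is *busy* if at least $n_0=n^{1/(2+2a)}$ rows visit it. On a busy cube, let $\bar y$ be the average, over the visiting rows, of the response at that row's first point in the cube. Let $J_0$ be the set of rows visiting a cube that is not busy. Let $\widehat g_k$ minimize $\max_{i\notin J_0,\,j}|g(x_{ij})-\bar y(x_{ij})|$ over $g\in\mathcal F_k$.

3. *Assembly.* Put $\widehat f_0=0$, $\widehat f_k=\widehat f_{k-1}+[\widehat g_k-\widehat f_{k-1}]_{15h_k}$, and $\widehat f=\widehat f_{k_*}$.

Step 1 is a minimum-distance rule in the manner of Yatracos (1985). Rows are discarded without looking at the responses, so discarding them does not bias the noise.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $f^*\in\mathcal H$. Then $\widehat f\in\mathcal F(L,r)$ with*
$$
L\le C\log n,\qquad r\le C\max_{(p,K)\in\mathcal P}(nm)^{\frac{K}{2(2p+K)}},
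$$
*and for all $n\ge3$, $m\ge1$ and $\Lambda\ge1$,*
$$
\mathbb P\Big(\|\widehat f-f^*\|_{\mathcal L_2}^2>C\Lambda\Big\{\phi_{nm}+V_n+\frac{n^{-a/(1+a)}}m\Big\}\Big)\le C\Lambda^{-c}.\tag{3}
$$

The networks enter only through their accuracy and their number, as the next statement makes precise.

**Theorem 2 (General function classes).** *Suppose that Assumptions 1 and 2 hold, $|f^*|\le1$, and $f^*$ is $C_0$-Lipschitz. Let $\kappa>0$, and let the $\mathcal F_k$ be deterministic finite classes of Borel functions with*
$$
\log|\mathcal F_k|\le C_0h_k^{-2\kappa},\qquad \min_{g\in\mathcal F_k}\|g-f^*\|_\infty\le h_k.\tag{4}
$$
*Then (3) holds.*

Each term of (1) is necessary.

**Theorem 3 (Lower bound).** *Let $b\ne1$, and suppose that a pair $(p,K)\in\mathcal P$ attaining $\kappa$ has $K\le d$. For all $n\ge C$ and all $m\ge1$,*
$$
\inf_{\widetilde f}\ \sup\ \mathbb P\big(\|\widetilde f-f^*\|^2_{\mathcal L_2}\ge cR\big)\ge c .
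$$
*The supremum is over $f^*\in\mathcal H$ and all laws satisfying Assumptions 1 and 2. It may be restricted to laws under which the design, the fields and the errors are independent and the $\gamma_i$ are identically distributed. For $b=1$ the bound holds with $V_n$ replaced by $n^{-1}\log n$.*

### 3.2 Short-Range Dependence

**Corollary 4.** *In Theorem 1, let $b>1$, and suppose that $a\kappa\ge1$ or $m\ge n^{1/(1+a)}$. For every sequence $\Lambda_n\to\infty$, with probability tending to one,*
$$
\|\widehat f-f^*\|_{\mathcal L_2}^2\le C\Lambda_n\big(\phi_{nm}+n^{-1}\big).
$$
*In particular, this holds for every $m$ under exponential mixing, on taking $a=1/\kappa$ and $b=2$.*

Indeed, the last term of (1) is at most $\phi_{nm}$ in the first case and at most $1/n$ in the second.

The next result explains the change of estimator. It concerns the wide architecture of [MP], namely $L\asymp\log n$ and $r\asymp n^{\kappa/(2+2\kappa)}$, with $m=1$.

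**Proposition 5.** *Let $f^*=0$ and $u=0$, and let $n$ be large. There is an i.i.d. design for which, with probability at least $1/2$, some least squares minimizer over $\mathcal F(L,r)$ has squared error at least $c\phi_n\log n$. There is a design satisfying Assumption 1 for which the same holds with $c(\phi_n\log n)^{a/(1+a)}$.*

For $b>1$, the second quantity exceeds $R$ by a power of $n$.

### 3.3 Summary of Rates and Dominant Regimes

| Setting | [MP] | This work |
|---|---|---|
| Independent rows | $\phi_{nm}\log^{6.3}N+1/n$ | $\phi_{nm}+1/n$ |
| Exponential mixing | $\phi_{nm}\log^{7.3}N+(\log N)/n$ | $\phi_{nm}+1/n$ |
| $a=b=\alpha>1$ | $N^{-1/(1+\kappa+1/\alpha)}+1/n$, up to logarithms | $\phi_{nm}+1/n+n^{-\alpha/(1+\alpha)}/m$ |
| $a=b=\alpha<1$ | $N^{-1/(1+\kappa+1/\alpha)}+n^{-\alpha}$, up to logarithms | $\phi_{nm}+n^{-2\alpha/(1+\alpha)}\log n+n^{-\alpha/(1+\alpha)}/m$ |

The term $V_n$ is the cost of estimating a constant, and it dominates for large $m$. The last term of (1) is the mass of a region that the design may never visit. It can exceed the other two only if $a\kappa<1$ and $m<n^{1/(1+a)}$.

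## 4. Conclusion

Polynomial mixing adds two dimension-free terms to the minimax rate of the temporal-spatial model and leaves the nonparametric term unchanged. We have not determined the power of the logarithm at $b=1$. Adaptation to unknown $a$ and $b$, and efficient computation, also remain open.

# Supplementary Material

## S1. Outline of the Proof

At each level we bound the $P$-measure of the set on which $\widehat g_k$ errs by more than $5h_k$. The truncated assembly turns these bounds into an $\mathcal L_2$ bound.

Two facts are needed. First, discarding few rows cannot deplete any large set of $\mathcal A_k$. Second, few rows can be discarded so that noise averages over all such sets are small in expectation, under every law in $\mathcal U$. For the second fact we reduce the noise to sparse block signs at dyadic time scales. We then bound the resulting process uniformly over its multipliers.

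## S2. Proofs of Theorems 1 and 2

### S2.1 Preliminary Results

Set $\theta=\frac12\min\{b/(b+2),\ \kappa/(1+\kappa)\}$. The following lemma is proved in Section S3.

**Lemma 6.** *Suppose that Assumption 1 holds. Let $\mathcal A$ be a finite family of Borel sets and let $D\ge1\vee\log(2|\mathcal A|)$. For $\mu\in(0,1]$ and an integer $\ell\ge1$, put*
$$
\lambda=1\wedge m\mu,\qquad \rho=\frac{D\ell}{N\mu}.
$$
*On an extension of the probability space there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le32C_\beta\ell^{-a}/\lambda+16\rho$ and the following properties.*

*(a) On $\mathcal E$, we have $N_J(A)\ge NP(A)/16$ for every admissible $J$ and every $A\in\mathcal A$ with $P(A)\ge\mu$.*

*(b) For every $q>4$,*
$$
\mathbb E\Big[1_{\mathcal E}\min_{J\text{ admissible}}W_J\Big]\le C_q\,\mu^{-1/q}\Big\{\sqrt{V_n}+\sqrt{\rho\,(1\wedge m/\ell)^\theta}+\rho^{1-1/q}\Big\}.
$$

**Lemma 7.** *There are constants $L_0,B_0,c_0$ and widths $r_k\le Ch_k^{-\kappa}$ with the following property. The class $\mathcal F_k$ of networks in $\mathcal F(L_0,r_k)$ with all parameters in $[-B_0,B_0]\cap r_k^{-c_0}\mathbb Z$ satisfies (4) for every $f^*\in\mathcal H/B$.*

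*Proof.* We use Theorem 3.1 of Nagler (2026) at fixed depth. For every integer $w\ge2$, each $p$-smooth function with bound 1 is approximated uniformly on $[0,1]^K$, to within $C(w^2\log w)^{-p/K}$, by a fully connected ReLU network of depth at most $C$, width at most $Cw$ and parameters in $[-1,1]$. Here $C$ depends only on $p$ and $K$.

Apply this, after affine rescaling, to each component of $f^*$ on $[-B,B]^K$. Truncate each output to $[-B,B]$ and compose the networks, equalizing depths by $t=t_+-(-t)_+$. There are boundedly many components and each is Lipschitz. Hence, for all large $r$, some network in $\mathcal F(L_0,r)$ with parameters in $[-B_0,B_0]$ has uniform error at most $C(r^2\log r)^{-1/(2\kappa)}$.

Changing each parameter by at most $\eta$ within this range changes the output by at most $Cr^{L_0}\eta$. Rounding towards zero on a grid of mesh $r^{-c_0}$, with $c_0$ large, therefore preserves the error bound. The resulting class has log-cardinality at most $Cr^2\log r$. Take $r_k$ to be the smallest permitted $r$ for which the error bound is at most $h_k$. Then $r_k^2\log r_k\le Ch_k^{-2\kappa}$. ∎

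### S2.2 Proof of Theorem 2

We have $|\widehat f|\le15$ and $R\ge1/n$. We may therefore assume that $n$ exceeds any given constant and that $\Lambda R\le1/4$. In particular $\Lambda\le n$.

In Steps 1–3 we fix a level and omit its index from $h_k$, $z_k$ and $\widehat g_k$. Note that $1\le z\le n$. Choose $g^*\in\mathcal F_k$ with $\|g^*-f^*\|_\infty\le h$. We apply Lemma 6 to $\mathcal A_k$ with $D=1+2C_0h^{-2\kappa}$.

**Step 1: deterministic bounds.** Put
$$
\Gamma=\frac{h^{-2\kappa}}{NR},\qquad \ell_0=1\vee(z/m)^{1/a}.
$$
Since $R\ge\phi_{nm}$, we have $\Gamma\le z^{-\kappa}$. As a function of $h\in[\sqrt R,1]$, the quantity $\Gamma(z/m)^{1/a}$ is proportional to $h^{2/a-2\kappa}$. It is at most 1 at $h=\sqrt R$. At $h=1$ it equals $n^{-1}(mR)^{-1-1/a}$, which is at most 1 by (1). Hence
$$
\Gamma\ell_0\le1.\tag{5}
$$

At a fine level, $h\le z^{-c_1}$. We claim that there
$$
\Gamma\ell_0(1\wedge m/\ell_0)^\theta\le z^{-c_2},\tag{6}
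$$
where $c_2=\kappa\theta$ if $a\kappa\ge1$, and $c_2=\kappa\wedge2c_1(1/a-\kappa)$ otherwise.

- If $z\le m$, the left side is at most $z^{-\kappa}$.
- If $z>m$ and $a\kappa\ge1$, it is at most $z^{-\kappa}(z/m)^{\kappa(1-\theta)}m^\theta\le z^{-\kappa\theta}$, because $\theta\le\kappa(1-\theta)$.
- If $z>m$ and $a\kappa<1$, it is at most $\Gamma\ell_0\le h^{2/a-2\kappa}\le z^{-c_2}$.

We now fix
$$
\tau'=(c_1\wedge c_2)/4,\qquad \tau=\tau'/(1+2/a),\qquad q=4/\tau'.
$$

**Step 2: fine levels.** Here $\mu=z^{-1-\tau}$. Take $\ell=\lceil z^{2\tau/a}\ell_0\rceil$. Since $\lambda\ge z^{-\tau}\ell_0^{-a}$,
$$
\ell^{-a}/\lambda\le z^{-\tau},\qquad \rho\le Ch^2z^{\tau'}\Gamma\ell_0 .
$$
By (5) and $h\le z^{-c_1}$, we get $\mathbb P(\mathcal E^c)\le Cz^{-\tau}$.

The set $\widehat J$ depends only on the design. Assumption 2 and Markov's inequality thus give $\mathbb P(T_{\widehat J}(u)>h\mid x)\le1\wedge(W_{\widehat J}/h)$. By Lemma 6(b), (5) and (6),
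$$
\mathbb P\big(T_{\widehat J}(u)>h\big)\le Cz^{-\tau}+Cz^{2/q}\big\{z^{-1/2}+z^{(\tau'-c_2)/2}+h^{1/2}z^{\tau'}\big\}\le Cz^{-\tau/2}.
$$

Suppose that $\mathcal E$ holds and $T_{\widehat J}(u)\le h$. Then $T_{\widehat J}(y-g^*)\le2h$, so $T_{\widehat J}(\widehat g-g^*)\le4h$. Neither of the sets $A_\pm=\{\pm(\widehat g-g^*)>4h\}\in\mathcal A_k$ can then satisfy $N_{\widehat J}(A_\pm)\ge N\mu/16$. By Lemma 6(a), both have $P$-measure less than $\mu$. Thus, with probability at least $1-Cz^{-\tau/2}$,
$$
h^2P(|\widehat g-f^*|>5h)\le2Rz^{-\tau}.\tag{7}
$$

**Step 3: coarse levels.** Condition on the design. By Davydov's (1968) inequality with fourth moments, noise variables in rows $s$ apart have covariance at most $C\sigma^2\beta(s)^{1/2}$ in absolute value. An average of one variable from each of at least $n_0$ rows therefore has variance at most
$$
Cn_0^{-(b\wedge1)/2}=Cn^{-(2d+3)c_1}.
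$$
There are at most $2^dn^{2dc_1}$ cubes, and $f^*$ oscillates by at most $Cn^{-2c_1}$ on each. By Chebyshev's inequality, outside one event of probability $Cn^{-c_1}$,
$$
|\bar y-f^*|\le n^{-c_1}\quad\text{on all busy cubes.}\tag{8}
$$
Under (8), the criterion at $g^*$ is at most $2h$. Hence $|\widehat g-g^*|\le4h$ at all retained points, that is, $N_{J_0}(A_\pm)=0$.

Put $\mu=\Lambda h^\tau/z\ge R$. If $\mu>1$, the bound (9) below is trivial. Otherwise $J_0$ is admissible for large $n$, because
$$
|J_0|\le2^dn^{2dc_1}n_0\le2^dn_0^{3/2},\qquad \lambda n\ge n(1\wedge mR)\ge n_0^2.
$$
Take $\ell=\lceil(\Lambda/h^2)^{\tau/a}\ell_0\rceil$. Since $\lambda\ge h^\tau\ell_0^{-a}$, and by (5),
$$
\ell^{-a}/\lambda\le(h/\Lambda)^\tau,\qquad \rho\le Ch^{2-\tau'}\Lambda^{\tau/a-1}\le C(h/\Lambda)^\tau .
$$
By Lemma 6(a), under (8) and outside a further event of probability $C(h/\Lambda)^\tau$,
$$
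h^2P(|\widehat g-f^*|>5h)\le2\Lambda Rh^\tau.\tag{9}
$$

**Step 4: assembly.** Let $k_0$ be the last level with $z_k\ge\Lambda$, so that $h_{k_0}^2<4\Lambda R$. Put $\widehat g_0=0$.

Fix a point $x$. If $|\widehat g_j(x)-f^*(x)|\le5h_j$ for all $j\le k$, no truncation is active up to level $k$, and $\widehat f_k(x)=\widehat g_k(x)$. If this inequality first fails at level $k$, the final error at $x$ is at most $10h_k+15\sum_{j\ge k}h_j=40h_k$. If it holds up to $k_0$, the final error is at most $20h_{k_0}$. Therefore
$$
\|\widehat f-f^*\|^2_{\mathcal L_2}\le400h_{k_0}^2+1600\sum_{k\le k_0}h_k^2P(|\widehat g_k-f^*|>5h_k).
$$
The bounds (7) and (9) form geometric series with total at most $C\Lambda R$. Their failure probabilities, together with that of (8), sum to at most $C\Lambda^{-\tau/2}$. This proves (3). ∎

### S2.3 Proof of Theorem 1

Lemma 7 and Theorem 2 give (3). To realize $\widehat f$, compute all the $\widehat g_k$ in parallel in $L_0$ layers. Then use one layer for each assembly step, with $[t]_c=(t+c)_+-(t-c)_+-c$, and carry the other values forward with two neurons each. The depth is $L_0+k_*\le C\log n$. The width is at most
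$$
C\Big(1+k_*+\sum_{k\le k_*}r_k\Big)\le C(1+R^{-\kappa/2})\le CN^{\kappa/(2+2\kappa)}.\qquad∎
$$

## S3. Deviation Bounds: Proof of Lemma 6

### S3.1 Coupling the Design

Apply Berbee's (1979) coupling successively along each residue class modulo $\ell$. This gives rows $x_i^*\sim P^{\otimes m}$ that are independent within each class and satisfy $\mathbb P(x_i^*\ne x_i)\le C_\beta\ell^{-a}$. Let $J^*=\{i:x_i^*\ne x_i\}$. Hölder's inequality over the classes yields, for bounded measurable $F_i$,
$$
\mathbb E\exp\Big(\frac1\ell\sum_iF_i(x_i^*)\Big)\le\prod_i\big(\mathbb Ee^{F_i(x_i^*)}\big)^{1/\ell}.\tag{10}
$$

*Proof of Lemma 6(a).* Fix $A$ with $P(A)\ge\mu$. Put $y=mP(A)$ and $Z_i=(1\vee y)\wedge\sum_j1_A(x^*_{ij})$. We have the two bounds
$$
\mathbb Ee^{-Z_i}\le1-(1-e^{-1})^2(1\wedge y),\qquad \mathbb Ee^{-Z_i}\le e^{-y}+e^{-(1-1/e)y}.
$$
The first uses $\mathbb P(Z_i\ge1)\ge1-e^{-y}$, and the second uses the binomial Laplace transform. Applying the first for $y\le2$ and the second for $y\ge2$ gives $\mathbb Ee^{-Z_i}\le e^{-y/4}$. By (10),
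$$
\mathbb P\Big(\sum_iZ_i\le ny/8\Big)\le e^{-ny/(8\ell)}\le e^{-D/(8\rho)}.
$$

Let $\mathcal E$ be the event that $J^*$ is admissible and $\sum_iZ_i>ny/8$ for all such $A$. If $16\rho\le1$, then $e^{D-D/(8\rho)}\le e^{-1/(16\rho)}\le16\rho$. A union bound, and Markov's inequality for $|J^*|$, give the stated bound on $\mathbb P(\mathcal E^c)$. That bound is trivial if $16\rho>1$.

On $\mathcal E$, for admissible $J$, the rows in $J\cup J^*$ contribute at most $\lambda n(1\vee y)/16\le ny/16$ to $\sum_iZ_i$. Hence $N_J(A)\ge ny/16$. ∎

### S3.2 A Multiplier Inequality for Sparse Block Signs

A random vector $\xi\in\{-1,0,1\}^n$ has *type $(w,\delta)$* if $[n]$ has a deterministic partition into blocks of at most $w$ indices such that $\xi$ is constant on blocks, the block values are independent, and each equals $1$ or $-1$ with probability $\delta/2$ apiece. We take $\xi$ independent of the design and write $\xi v=(\xi_iv_{ij})$.

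**Lemma 8.** *Let $q>4$, $\nu>0$ and $\rho_\nu=D\ell/(N\nu)$. For $\xi$ of type $(w,\delta)$, define*
$$
H(\nu)=\sup_{\|v\|_q\le1}\mathbb E_\xi\max_{A\in\mathcal A:\,P(A)\le\nu}\Big|\frac1N\sum_{i,j}\xi_iv_{ij}1_A(x^*_{ij})\Big|.
$$
*Then*
$$
\mathbb EH(\nu)\le C_q\nu^{1-1/q}\Big\{\delta\wedge\sqrt{\delta w/n}+\delta^{1/4}\rho_\nu^{1/2}+\delta^{1/q}\rho_\nu^{1-1/q}\Big\}.
$$

The supremum over $v$ is taken after the design is drawn. Nevertheless, the entropy $D$ is divided by the number of observations rather than the number of blocks. The proof uses Maurey's sampling argument, in the form familiar from the margin bounds of Schapire et al. (1998).

*Proof.* We may assume that some $A\in\mathcal A$ has $P(A)\le\nu$. Let $s=q/(q-1)\in(1,4/3)$. On $[n]\times[0,1]^d$, let $\Pi$ be the product of the uniform law and $P$, and let $\Pi_N$ be the empirical law of the points $(i,x_{ij}^*)$.

A *rule* $\psi$ assigns to each value of $\xi$ a function $\psi_\xi\in\{\pm1_A:A\in\mathcal A,\ P(A)\le\nu\}$. For a rule, set
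$$
\chi(i,x)=\mathbb E_\xi[\xi_i\psi_\xi(x)],\qquad \pi(i,x)=\mathbb E_\xi|\xi_i\psi_\xi(x)|.
$$
Then $|\chi|\le\pi\le\delta$ and $\int\pi\,d\Pi\le\delta\nu$. For each $v$, the expected maximum in $H(\nu)$ equals $N^{-1}\sum v_{ij}\chi(i,x_{ij}^*)$ for some rule. By Hölder's inequality,
$$
H(\nu)\le\max_\psi\|\chi\|_{L_s(\Pi_N)}.\tag{11}
$$

**Step 1: the population norm.** We show that every rule satisfies
$$
\|\chi\|_{L_s(\Pi)}\le C\nu^{1/s}\big(\delta\wedge\sqrt{\delta w/n}\big).\tag{12}
$$
Since $\int|\chi|^sd\Pi\le\delta^s\nu$, it remains to treat $w/n\le\delta$.

Let $e\in\mathbb R^n$ satisfy $n^{-1}\sum|e_i|^q\le1$. For a block $I$, put $e_I=n^{-1}\sum_{i\in I}e_i$. Then $\sum_Ie_I^2\le w/n$ and $\sum_I|e_I|^q\le(w/n)^{q-1}$. Rosenthal's inequality gives
$$
\Big(\mathbb E\Big|\frac1n\sum_ie_i\xi_i\Big|^q\Big)^{1/q}\le C\big\{\sqrt{\delta w/n}+\delta^{1/q}(w/n)^{1-1/q}\big\}\le C\sqrt{\delta w/n}.
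$$
Hölder's inequality now gives, for each $x$,
$$
\frac1n\sum_ie_i\chi(i,x)\le C\sqrt{\delta w/n}\,\big(\mathbb E_\xi|\psi_\xi(x)|\big)^{1/s}.
$$
Take the supremum over $e$, raise to the power $s$ and integrate with respect to $P$. This proves (12).

**Step 2: empirical level sets.** Fix $t\in(0,\delta)$ and an integer $M\ge1/t$. Draw independent copies $\xi^1,\dots,\xi^M$ of $\xi$, and write $\mathbb E'$ and $\mathbb P'$ for their law. Put
$$
\bar\chi(i,x)=\frac1M\sum_{k=1}^M\xi_i^k\psi_{\xi^k}(x).
$$
At each point $(i,x)$, this is an average of i.i.d. variables in $[-1,1]$ with mean $\chi$ and variance $\varsigma^2\le\pi$. Thus
$$
\mathbb E'(\bar\chi-\chi)^2\le\frac\pi M,\qquad \mathbb E'(\bar\chi-\chi)^4\le\frac{3\varsigma^4}{M^2}+\frac{4\varsigma^2}{M^3}\le\frac{7\pi}{M^2}.\tag{13}
$$
Where $|\chi|>t$, we have $\mathbb E'\bar\chi^2=\chi^2+\varsigma^2/M\ge M^{-2}$. There (13) implies $\mathbb E'\bar\chi^4\le64(\mathbb E'\bar\chi^2)^2$, and the Paley–Zygmund inequality gives $\mathbb P'(|\bar\chi|>t/2)\ge1/114$. Therefore
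$$
\Pi_N(|\chi|>t)\le114\,\mathbb E'\,\Pi_N(|\bar\chi|>t/2).
$$

Given $\xi^1,\dots,\xi^M$, let $\mathcal G$ be the family of sets $\{|\bar\chi|>t/2\}$ obtained as the rule varies. It has at most $e^{MD}$ members and does not depend on the design. By (10), each $G\in\mathcal G$ satisfies
$$
\mathbb E\exp\{(N/\ell)(\Pi_N(G)-2\Pi(G))\}\le1,
$$
where the expectation is over the design. Hence the variable $\Delta_t=\mathbb E'\max_{G\in\mathcal G}\{\Pi_N(G)-2\Pi(G)\}$, which does not depend on the rule, satisfies $\mathbb E\Delta_t\le MD\ell/N$.

If $|\bar\chi|>t/2$, then $|\chi|>t/4$ or $|\bar\chi-\chi|>t/4$. By (13), all rules simultaneously satisfy
$$
\Pi_N(|\chi|>t)\le C\,\Pi(|\chi|>t/4)+C\delta\nu\min\{(Mt^2)^{-1},(Mt^2)^{-2}\}+114\Delta_t.\tag{14}
$$

**Step 3: integration.** Let $t_0=\sqrt{\rho_\nu/\delta}$, so that $D\ell/N=\delta\nu t_0^2$. Choose
$$
M=\big\lceil t^{-2}\min\{t/t_0,(t/t_0)^{2/3}\}+t^{-1}\big\rceil .
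$$
The last two terms of (14) then have total expectation at most
$$
C\delta\nu\min\{t_0/t,(t_0/t)^{4/3}\}+C\nu\rho_\nu/t .
$$
Multiply (14) by $st^{s-1}$ and integrate over $(0,\delta)$. The integrals converge because $1<s<4/3$. With (11) and (12), we obtain
$$
\mathbb EH(\nu)^s\le C\nu\big\{(\delta\wedge\sqrt{\delta w/n})^s+\delta t_0^s+\delta^{s-1}\rho_\nu\big\}.
$$
Take $s$-th roots and use $1/s-1/2\ge1/4$. ∎

### S3.3 Reducing Mixing Noise to Block Signs

Let $t_1=\lceil\log_2n\rceil$ and $t_*=\lfloor(\log_2n)/(1+b)\rfloor$. Put $\delta_0=1$ and, for $0\le t\le t_1$,
$$
\omega_t=\tfrac1{16}\big\{(1+t)^{-2}+(1+|t-t_*|)^{-2}\big\},\qquad \delta_{t+1}=1\wedge C_\beta(\omega_t2^t)^{-b}.
$$

**Lemma 9.** *Let $S$ be uniform on $\{0,\dots,2^{t_1}-1\}$. For each value of $S$ there are vectors $\xi^{t,S}$ of type $(2^t,\delta_t)$ such that every seminorm $T$ on $\mathbb R^{n\times m}$ satisfies*
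$$
\sup_{Q\in\mathcal U}\int T\,dQ\le C_q\sum_{t=0}^{t_1+1}\sqrt{1+t}\ \mathbb E_S\sup_{\|v\|_q\le1}\mathbb E_\xi T(\xi^{t,S}v).
$$

*Proof.* We remove gaps at all scales, as in the Cantor-type construction of Merlevède, Peligrad and Rio (2009), and average over shifts.

A block of scale $t$ consists of the indices sharing a value of $\lfloor(i-1+S)/2^t\rfloor$. At scale $t_1+1$ there is one block. Erase row $i$ if
$$
(i-1+S)\bmod 2^t<\lfloor\omega_t2^t\rfloor\quad\text{for some }t\le t_1 .
$$
All rows have the same erasure probability, which is at most $\sum_t\omega_t\le1/2$.

Let $u\sim Q\in\mathcal U$, and let $u^S$ be $u$ with its erased rows set to zero. Then $\mathbb E_Su^S$ is a multiple of $u$ by a factor of at least $1/2$. Hence $T(u)\le2\mathbb E_ST(u^S)$.

Fix $S$. Let $u^{(t)}$ have independent blocks of scale $t$, each distributed as the corresponding block of $u^S$. In particular, $u^{(t_1+1)}$ has the law of $u^S$.

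Within a block of scale $t\ge1$, the surviving rows of its two halves are more than $\omega_{t-1}2^{t-1}$ apart. Their joint law is therefore within total variation distance $\delta_t$ of the product law. Use a maximal coupling independently in each block. This couples $u^{(t)}$ and $u^{(t-1)}$ so that $U^{(t)}=u^{(t)}-u^{(t-1)}$ has independent centered blocks, each nonzero with probability at most $\delta_t$. With $U^{(0)}=u^{(0)}$,
$$
\mathbb ET(u^S)\le\sum_{t=0}^{t_1+1}\mathbb ET(U^{(t)}),\qquad \mathbb E\exp\{(U_{ij}^{(t)})^2/(4\sigma^2)\}\le2 .
$$

The law of each block of $U^{(t)}$ is a mixture of the point mass at zero, with weight $1-\delta_t$, and some other law, with weight $\delta_t$. Let $v$ have independent blocks with these other laws. Symmetrization over blocks gives
$$
\mathbb ET(U^{(t)})\le2\mathbb ET(\xi^{t,S}v),
$$
where $\xi^{t,S}$ is independent of $v$ and has type $(2^t,\delta_t)$ on the blocks of scale $t$. Its law does not depend on $Q$.

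Finally, $\mathbb E\exp\{v_{ij}^2/(4\sigma^2)\}\le2/\delta_t$ and $\delta_t\ge2^{-bt}$. Thus $\mathbb E\|v\|_q\le C_q\sqrt{1+t}$. Conditioning on $v$ completes the proof. ∎

### S3.4 Proof of Lemma 6(b)

On $\mathcal E$ the set $J^*$ is admissible, so it suffices to bound $\mathbb E[1_{\mathcal E}W_{J^*}]$. Fix $S$ and $t$, and put
$$
G_t=\sup_{\|v\|_q\le1}\mathbb E_\xi T_{J^*}(\xi^{t,S}v).
$$
We bound $G_t$ in two ways.

On $\mathcal E$, every set entering $T_{J^*}$ satisfies $N_{J^*}(A)\ge N(\mu\vee P(A))/16$, by part (a) and (2). Outside $J^*$ the two designs agree, and setting the rows of $v$ in $J^*$ to zero does not increase $\|v\|_q$. Consequently $G_t\le32\sum_{j\ge0}H(2^j\mu)/(2^j\mu)$. Lemma 8 gives
$$
\mathbb E[1_{\mathcal E}G_t]\le C\mu^{-1/q}\big\{\delta_t\wedge\sqrt{\delta_t2^t/n}+\delta_t^{1/4}\sqrt\rho+\delta_t^{1/q}\rho^{1-1/q}\big\}.\tag{15}
$$

For the second bound, fix $v$ with $\|v\|_q\le1$ and a set $A$ entering $T_{J^*}$. A block contains at most $2^tm$ observations. By the Cauchy–Schwarz and Hölder inequalities, the corresponding average of $\xi^{t,S}v$ is sub-Gaussian with variance proxy at most
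$$
\frac{2^tm}{N_{J^*}(A)^2}\sum_{i\notin J^*}\sum_jv_{ij}^21_A(x_{ij})\le\frac{2^tm}{N_{J^*}(A)}\Big(\frac N{N_{J^*}(A)}\Big)^{2/q}.
$$
The sub-Gaussian maximal inequality gives
$$
G_t\le C\mu^{-1/q}\sqrt{\rho\,2^tm/\ell}.\tag{16}
$$

Use $\min(X+Y,Z)\le X+Y^{1-\theta}Z^\theta$. When $m<\ell$, (16) lets us replace the middle term of (15) by
$$
\delta_t^{(1-\theta)/4}2^{t\theta/2}\sqrt{\rho(m/\ell)^\theta}.
$$
When $m\ge\ell$ we keep that term as it is.

Now apply Lemma 9 to $T_{J^*}$ and take expectations over the design. Since $\delta_t\le C(1+t)^{2b}2^{-bt}$ and $\theta<b/(b+2)$, each of the sequences
$$
\delta_t^{1/q},\qquad \delta_t^{1/4},\qquad \delta_t^{(1-\theta)/4}2^{t\theta/2}
$$
is summable against $\sqrt{1+t}$, uniformly in $n$. It remains to show that
$$
\sum_{t\le t_1+1}\sqrt{1+t}\,\big(\delta_t\wedge\sqrt{\delta_t2^t/n}\big)\le C\sqrt{V_n}.
$$

For $b\ge1$, use the second entry of the minimum and the same bound on $\delta_t$. The sum is at most $Cn^{-1/2}$ if $b>1$, and at most $Cn^{-1/2}\log^{5/2}n$ if $b=1$.

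For $b<1$, use $\delta_t\le C(1+|t-t_*|)^{2b}2^{-bt}$. Take the second entry for $t\le t_*$ and the first for $t>t_*$. Up to polynomial factors in $|t-t_*|$, the terms decay geometrically away from $t_*$. Their sum is at most $Cn^{-b/(1+b)}\sqrt{\log n}$. ∎

## S4. Lower Bounds

### S4.1 A Rarely Active Sequence

Given $\alpha>0$ and $y\in[1,n]$, split $[n]$ into consecutive blocks of length $w=\lceil y^{1/(1+\alpha)}\rceil$, the last possibly shorter. Declare each block active independently with probability $\eta=y^{-\alpha/(1+\alpha)}/4$. Let $\zeta_i$ indicate that $i$ lies in an active block.

A past and a future share at most one block, and they share none at lags $s\ge w$. Hence
$$
\beta(s)\le2\eta\,1\{s<w\}\le s^{-\alpha}.
$$
The expected number of active blocks is at most $(n/w+1)\eta\le n/(2y)$. For $y=n$, we thus have $\mathbb P(\zeta\equiv0)\ge1/2$.

Let $P_0$ and $P_1$ be uniform on the slabs $\{x^{(1)}\le1/3\}$ and $\{x^{(1)}\ge2/3\}$ of $[0,1]^d$.

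### S4.2 Proof of Theorem 3

Use smoothly cut off and rescaled coordinate maps as inner components. This shows that, on $[0,1]^d$, the class $\mathcal H$ contains every function of the first $K$ coordinates that is $p$-smooth with a sufficiently small bound $c$. Since $R$ is at most three times its largest term, we may treat the terms separately.

**The term $\phi_{nm}$.** Take an i.i.d. uniform design, $\gamma=0$, and i.i.d. $\mathcal N(0,\sigma^2/4)$ errors. By Stone's (1982) lower bound, every estimator has squared error at least $cN^{-2p/(2p+K)}$ with probability at least $c$, for some function in this ball.

In the remaining cases $\epsilon=0$.

**The term $1/n$.** Keep the same design, and let the $\gamma_i$ be i.i.d. $\mathcal N(0,\sigma^2/4)$ constants. The data laws under $f^*=0$ and $f^*=\sigma/(4\sqrt n)$ have Kullback–Leibler divergence $1/8$. Le Cam's two-point bound applies.

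**The term $n^{-2b/(1+b)}\log n$.** Keep the same design and use $\zeta$ with $\alpha=b$ and $y=n$. Put $\Theta^2=\frac12\sigma^2\log(1/\eta)$, and consider the two models
$$
f^*=\pm\Theta\eta,\qquad \gamma_i\equiv\pm\Theta(\zeta_i-\eta).
$$
The noise is centered, and
$$
\mathbb Ee^{\gamma_i^2/\sigma^2}\le e^{\eta^2\log(1/\eta)/2}+\sqrt\eta\le2.
$$
Thus Assumption 2 holds. On $\{\zeta\equiv0\}$ all responses vanish in both models. In one of them, the squared error is therefore at least $\Theta^2\eta^2$ with probability at least $1/4$.

**The term $n^{-a/(1+a)}/m$.** Let $u=0$, and use $\zeta$ with $\alpha=a$ and $y=n$. Define $\mu$ by $(1-\mu)^m=1-\eta$, so that $\mu\ge\eta/m$. Put $P=(1-\mu)P_0+\mu P_1$.

Given $\zeta$, draw the rows independently from $P^{\otimes m}$, conditioned to visit the second slab if $\zeta_i=1$ and to avoid it otherwise. Each row has marginal law $P^{\otimes m}$. The mixing coefficients of the rows do not exceed those of $\zeta$, so Assumption 1 holds.

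Compare $f^*=0$ with a smooth function equal to 0 on the first slab and to a small constant $c$ on the second. On $\{\zeta\equiv0\}$ the data agree. In one model, the squared error is at least $c^2\mu/4$ with probability at least $1/4$. ∎

### S4.3 Proof of Proposition 5

For $L\ge2$ and $r\ge8$, the class $\mathcal F(L,r)$ contains every continuous piecewise linear function of $x^{(1)}\in[0,1]$ with at most $cLr^2$ breakpoints (Daubechies et al., 2022). Choose an integer $k\asymp Lr^2\asymp n\phi_n\log n$ with $3k+2\le cLr^2$. Then $k\le n$ for large $n$.

Let $P=(1-\eta)P_0+\eta P_1$, and suppose that the second slab contains at most $k$ distinct design points. Take a ramp equal to 0 on the first slab and 1 on the second, and subtract a narrow hat function at each of these points. The resulting network has zero empirical loss and squared error at least $\eta/2$.

For the i.i.d. design, take $\eta=k/(2n)$.

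For the dependent design, use Section S4.1 with $\alpha=a$ and $y=n/k$. Draw the points of inactive blocks independently from $P_0$, and let all points of an active block equal one draw from $P_1$. The bound $\beta(s)\le2\eta1\{s<w\}$ still holds.

In both cases the expected number of distinct points in the second slab is at most $k/2$. Markov's inequality finishes the proof. ∎
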